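# NECESSARY AND SUFFICIENT STOPPING CONDITIONS FOR THE NON-STATIONARY AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the stopping rules for which the Augmented Lagrangian Method regularizes a linear ill-posed equation, up to an arbitrarily small relative change of the cumulated step size $t$. The data space is a Hilbert space, the penalty is convex, lower semi-continuous and satisfies the usual compactness assumption, and $t\to\infty$. Frick and Scherzer proved convergence if $\delta^2t\to0$, where $\delta$ is the noise level. We show, for arbitrary data and step sizes, that convergence of one run at times $T$ implies convergence of every run on the same data at times $t\to\infty$ with $\limsup t/T<1$. This fails for $t=T$. As Tikhonov regularization is a run with one step, it provides a necessary and a sufficient condition.

If the solution space is a Hilbert space, the penalty is Fréchet differentiable at the solution and the solution is stable, no margin is needed: the iterates converge in norm if and only if the noise propagated by *linear* Tikhonov regularization tends to zero. Finally, we treat the discrepancy principle with constant one. The last iterate with residual at least $\delta$ converges under a logarithmic condition on the solution and the step sizes, and an example shows that the logarithm is sharp.

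## 1. Introduction

Let $K:X\to H$ be a bounded linear operator from a Banach space into a Hilbert space, and let $J$ be a convex functional on $X$. We study the approximation of solutions of

$$J(u)\to\min\qquad\text{subject to}\qquad Ku=g \tag{1}$$

from perturbed data $g^\delta\in H$, and we write $\delta=\|g^\delta-g\|$. The *Augmented Lagrangian Method* (ALM) of Hestenes [9] and Powell [14] is the following iteration.

**Algorithm 1.1** (the ALM). Set $p_0=0$ and choose step sizes $\tau_n>0$. For $n=1,2,\dots$ compute

$$u_n\in\operatorname*{argmin}_{u\in X}\Big(\frac{\tau_n}{2}\|Ku-g^\delta\|^2+J(u)-\langle p_{n-1},Ku-g^\delta\rangle\Big), \tag{2a}$$

$$p_n=p_{n-1}+\tau_n(g^\delta-Ku_n). \tag{2b}$$

We call $t_n=\tau_1+\dots+\tau_n$ the *time* of the $n$-th iterate and put $t_0=0$. The method coincides with the Bregman iteration of Osher et al. [12]. For $\tau_1=t$, its first iterate minimizes the Tikhonov functional

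$$\mathcal T_t(u)=\frac t2\|Ku-g^\delta\|^2+J(u). \tag{3}$$

The basic convergence theorem is due to Frick and Scherzer [7, Thm. 5.3]. Suppose that the ALM is applied to data $g_k$ with noise levels $\delta_k$ and stopped at times $s_k$ with

$$s_k\to\infty\qquad\text{and}\qquad\delta_k^2s_k\to0 . \tag{4}$$

Then the stopped iterates cluster weakly at solutions of (1), they converge with respect to $J$ and to the Bregman distance, and their images approach $g$ at the rate $\mathcal O(s_k^{-1/2})$.

Frick, Lorenz and Resmerita [6] studied Banach spaces $X$ and Morozov's rule, which stops once the residual falls below $\rho\delta$ for some $\rho>1$. Frick and Grasmair [5] obtained rates under variational inequalities, Jin [11] analyzed a heuristic rule, and Sprung and Hohage [17] proved rates of higher order. These works provide sufficient conditions on the stopping index. Condition (4) is far from necessary: in Example 5.3 the reconstruction is exact although $\delta_k^2s_k\to\infty$.

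The present paper replaces (4) by conditions that are also necessary. The stopping times are always assumed to tend to infinity.

- Our main result, Theorem 5.1, shows that convergence passes from any run of the ALM to any other run on the same data, provided the ratio of the times stays bounded away from one and below it. Neither the data nor the step sizes are restricted. In particular, for every $\theta>1$,
$$\boxed{\text{Tikhonov converges at }\theta s_k\ \Longrightarrow\ \text{ALM converges at }s_k\ \Longrightarrow\ \text{Tikhonov converges at }s_k/\theta .}$$
The first implication is false for $\theta=1$.
- If $X$ is a Hilbert space, $J$ is Fréchet differentiable at the solution and the solution is stable (Definition 2.3), then the iterates converge in norm if and only if $(K^*K+s_k^{-1})^{-1}K^*(g_k-g)\to0$ (Theorem 5.5).
- Section 6 gives conditions in terms of the residual. They cover the borderline case $\rho=1$ of Morozov's rule, where a logarithmic factor appears that cannot be removed.

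Iterative and variational regularization have also been compared in statistics. Vaškevičius, Kanade and Rebeschini [18] and Wegel, Kur and Rebeschini [19] bound the risk of mirror descent at a suitably chosen iterate. Paik et al. [13] compare penalized objective values for strongly convex potentials. For Tikhonov regularization, it is known that noise may be measured in weaker norms [2, 3]. To our knowledge, a characterization of the convergent stopping rules of the ALM has not been given before.

As in [7], we use Rockafellar's duality [15] and Güler's inequality [8]. We apply them with a reference point that depends on the data, namely the output of the other run, and we combine them with a subgradient inequality at a *later* time.

## 2. Basic Definitions

The following assumptions, which are those of [7] with a Banach space $X$, hold throughout.

**Assumption 2.1.**

(i) $X$ is a real Banach space, $H$ is a real Hilbert space, and $K:X\to H$ is linear and bounded.

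(ii) $J:X\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semi-continuous, with domain $D(J)$.

(iii) The sets $\Lambda(c)=\{u: J(u)+\|Ku\|^2\le c\}$ are sequentially weakly pre-compact.

(iv) $g\in K(D(J))$.

We fix a solution $u^\dagger$ of (1), which exists by Lemma 3.1. We write $\partial J$ for the subdifferential and $J^*$ for the Legendre-Fenchel transform of $J$ (see [4]), and $r^+=\max(r,0)$. The Bregman distance with respect to $\xi\in\partial J(u)$ is
$$D_J^\xi(z,u)=J(z)-J(u)-\langle\xi,z-u\rangle .$$

**Definition 2.2.** An *output* for the data $g^\delta$ is a triple $(x,q,s)=(u_n,p_n,t_n)$ produced by Algorithm 1.1 for some step sizes, some $n\ge1$ and some choice of minimizers. It is a *Tikhonov output* if $n=1$. For $z\in D(J)$ we put

$$\Delta(x,q,s;z)=|J(x)-J(z)|+\frac s2\|K(x-z)\|^2+D_J^{K^*q}(z,x). \tag{5}$$

**Definition 2.3.** For a sequence of outputs $(x_k,q_k,s_k)$ with $s_k\to\infty$ we consider three notions of convergence:

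- **(P1)** $Kx_k\rightharpoonup g$ and $J(x_k)\to J(u^\dagger)$.
- **(P2)** (P1) holds, $D_J^{K^*q_k}(u^\dagger,x_k)\to0$, and $\|Kx_k-g\|=\mathcal O(s_k^{-1/2})$.
- **(P3)** (P2) holds with $o(s_k^{-1/2})$, that is, $\Delta(x_k,q_k,s_k;u^\dagger)\to0$.

Property (P1) is also used for arbitrary sequences in $X$. We call $u^\dagger$ *stable* if $Ky_k\to g$ and $J(y_k)\to J(u^\dagger)$ imply $y_k\to u^\dagger$.

**Remark 2.4.** By Lemma 3.2(i), a sequence with (P1) lies in some $\Lambda(c)$ and its weak cluster points solve (1). Hence (P2) is the conclusion of [7, Thm. 5.3].

A fixed initial multiplier $p_0\ne0$ is covered by passing to $J-\langle p_0,K\cdot\rangle$ and $p_n-p_0$. This preserves the primal iterates, the solutions of (1), the properties (P1)–(P3) and, by Lemma 3.1(ii), Assumption 2.1.

## 3. Well-posedness and Tikhonov Regularization

We first collect some standard consequences of Assumption 2.1.

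**Lemma 3.1.**

(i) *There are $c_0>0$ and $C_0$ such that $J(u)+\|Ku\|^2\ge c_0\|u\|-C_0$ for all $u\in X$.*

(ii) *For every $\varepsilon>0$, the sub-level sets of $J+\varepsilon\|K\cdot\|^2$ are sequentially weakly pre-compact.*

(iii) *Problem (1) has a solution, Algorithm 1.1 is well defined, and $K^*p_n\in\partial J(u_n)$ for $n\ge1$.*

*Proof.* Let $\Phi=J+\|K\cdot\|^2$ and $y\in D(J)$. Having an affine minorant, $J$ is bounded from below on bounded sets. Since $\Lambda(\Phi(y)+1)$ is bounded, $\Phi\ge\Phi(y)+1$ on some sphere $\|u-y\|=r$. By convexity, $\Phi(u)\ge\Phi(y)+\|u-y\|/r$ outside this sphere, and (i) follows.

For (ii) we may assume $\varepsilon<1$. With $\lambda=\varepsilon/2$ and a constant $C$ independent of $u$,
$$\Phi(\lambda u+(1-\lambda)y)\le\lambda\big(J(u)+\varepsilon\|Ku\|^2\big)+C .$$
Thus each sub-level set lies in a translated and dilated copy of some $\Lambda(c)$.

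Existence in (iii) follows by the direct method. The inclusion is the optimality condition for (2a), combined with (2b). □

For $t>0$ and $z\in D(J)$ we define

$$E(t,z)=\mathcal T_t(z)-\min\mathcal T_t,\qquad B(t,z)=\max_{u}\Big(J(z)-J(u)-\frac t2\|K(u-z)\|^2\Big). \tag{6}$$

Both quantities are non-negative. The second is the first for the data $Kz$, and it is non-increasing in $t$. For $z=u^\dagger$ it is the defect of the Tikhonov functional used in [5, Lem. 3.4] and [10].

**Lemma 3.2.**

(i) *If $Ky_k\rightharpoonup g$ and $J(y_k)$ is bounded from above, then $\{y_k\}$ lies in some $\Lambda(c)$, its weak cluster points solve $Ku=g$, and $\liminf J(y_k)\ge J(u^\dagger)$.*

(ii) *If $\{z_k\}\subset D(J)$ has property (P1) and $s_k\to\infty$, then $B(s_k,z_k)\to0$.*

*Proof.* Item (i) follows from Assumption 2.1(iii) and the weak lower semi-continuity of $J$.

For (ii), let $y_k$ attain the maximum in $B(s_k,z_k)$. Then
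$$J(y_k)+\frac{s_k}2\|K(y_k-z_k)\|^2\le J(z_k).$$
For $s_k\ge4$ this gives $J(y_k)+\|Ky_k\|^2\le J(z_k)+2\|Kz_k\|^2$. Hence $\{y_k\}$ is bounded and $J(y_k)$ is bounded from below, so that $K(y_k-z_k)\to0$. By (i), $\liminf J(y_k)\ge J(u^\dagger)$. It remains to note that $0\le B(s_k,z_k)\le J(z_k)-J(y_k)$. □

## 4. Duality: Comparison with a Reference Point

In this section we fix the data $g^\delta$, a run of the ALM, and an *arbitrary* point $z\in D(J)$. We set $\eta=g^\delta-Kz$ and introduce the convex functional
$$G(p)=J^*(K^*p)-\langle p,Kz\rangle+J(z)\ge0 .$$
With $V_0=0$, we abbreviate
$$v_n=K(u_n-z),\qquad V_n=\sum_{j\le n}\tau_jv_j,\qquad f_n=J(u_n)-J(z),\qquad d_n=D_J^{K^*p_n}(z,u_n),$$
$$m_n=\langle\eta,v_n\rangle-\tfrac12\|v_n\|^2=\tfrac12\big(\|\eta\|^2-\|Ku_n-g^\delta\|^2\big),\qquad \Delta_n=\Delta(u_n,p_n,t_n;z).$$

By (2b), $p_n=t_n\eta-V_n$. The inclusion $K^*p_n\in\partial J(u_n)$ and the Fenchel-Young inequality give

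$$d_n=G(p_n)=\langle p_n,v_n\rangle-f_n,\qquad G(p)\ge d_n+\langle p-p_n,v_n\rangle\quad\text{for all }p\in H. \tag{7}$$

**Lemma 4.1.** *For $t>0$,*

$$E(t,z)=\min_{w\in H}\Big(G(t\eta-w)+\frac{\|w\|^2}{2t}\Big),\qquad B(t,z)=\min_{w\in H}\Big(G(-w)+\frac{\|w\|^2}{2t}\Big). \tag{8}$$

*Proof.* Let $u\in D(J)$, $v=K(u-z)$ and $w\in H$. Then
$$G(t\eta-w)+\frac{\|w\|^2}{2t}\ge\langle t\eta-w,v\rangle-J(u)+J(z)+\frac{\|w\|^2}{2t}\ge\mathcal T_t(z)-\mathcal T_t(u).$$
Both inequalities are equalities if $u$ minimizes $\mathcal T_t$ and $w=tv$. The second formula is the case $\eta=0$. □

The second inequality in the next lemma is Güler's estimate [8, Lem. 2.2] in our notation. We include its short proof.

**Lemma 4.2.** *For $1\le j<n$,*

$$\sum_{i=j+1}^n\tau_i\|v_i-v_j\|^2\le2\sum_{i=j+1}^n\tau_i(m_i-m_j). \tag{9}$$

*In particular, $m_n$ is non-decreasing. For $n\ge1$ and $w\in H$,*

$$t_nd_n+\tfrac12\|V_n-w\|^2\le t_nG(-w)+\tfrac12\|w\|^2+t_n^2m_n . \tag{10}$$

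*Proof.* For $i\ge2$, inequality (7) with $p=p_{i-1}$ gives

$$d_i-d_{i-1}\le\tau_i\langle\eta-v_i,v_i\rangle=\tau_i\big(m_i-\tfrac12\|v_i\|^2\big). \tag{11}$$

Using (7) at the index $j$ with $p=p_n$, we also find
$$d_n-d_j\ge\sum_{i=j+1}^n\tau_i\langle\eta-v_i,v_j\rangle=\sum_{i=j+1}^n\tau_i\big(m_j+\tfrac12\|v_i-v_j\|^2-\tfrac12\|v_i\|^2\big).$$
Comparison with the sum of (11) proves (9).

Next, (7) with $p=-w$ reads
$$d_i+\langle V_i-w,v_i\rangle\le G(-w)+t_i\big(m_i+\tfrac12\|v_i\|^2\big).$$
Together with (11), this bounds the $i$-th increment of the left-hand side of (10):
$$\tau_id_i+t_{i-1}(d_i-d_{i-1})+\tau_i\langle V_i-w,v_i\rangle-\frac{\tau_i^2}2\|v_i\|^2\le\tau_iG(-w)+(t_i^2-t_{i-1}^2)m_i .$$
For $i=1$ the second term on the left is absent. Summing and using $m_i\le m_n$ gives (10). □

**Corollary 4.3.** *Let $t=t_n$, $B=B(t,z)$ and $P=B+tm_n^+$, and let $w_0$ be the minimizer for $B$ in (8). Then $\|w_0\|^2\le2tB$, and for $1\le j\le n$,*

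$$t_jd_j+\tfrac12\|V_j-w_0\|^2\le tB+t_j^2m_j\le tP. \tag{12}$$

*Moreover,*

$$\|V_n\|^2\le8tP\qquad\text{and}\qquad E(t,z)\le4P. \tag{13}$$

*Proof.* The bound on $w_0$ holds because $G\ge0$. Estimate (12) follows from (10) and the monotonicity of $m_j$. The triangle inequality gives the first bound in (13). Choosing $w=V_n$ in (8), we obtain
$$E(t,z)\le d_n+\frac{\|V_n-w_0\|^2}{t}+\frac{\|w_0\|^2}t\le2P+2B .\qquad\square$$

Thus the residual controls $d_n$ and $V_n$. To control $J(u_n)$ and $Ku_n$ as well, we use information from a later time $T$.

**Proposition 4.4.** *Let $T>t_n$, $\beta=T/(T-t_n)$ and $M=B(t_n,z)+E(T,z)$. Then*

$$\boxed{\Delta_n\le45\,\beta^2M\qquad\text{and}\qquad\|V_n\|^2\le16\,t_nM.} \tag{14}$$

*Proof.* Write $t=t_n$, $B=B(t,z)$ and $\lambda=t/T$. Let $w_0$ and $w_1$ be the minimizers in (8) for $B$ and $E(T,z)$, respectively. Put
$$\gamma_0=G(-w_0),\qquad\gamma_1=G(T\eta-w_1),\qquad\gamma=\gamma_0+\gamma_1 .$$

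*Step 1: the dual iterates stay close to a segment.* Let $a=(w_1-w_0)/T$ and $y_j=V_j-w_0-t_ja$. For $j\le n$, the point $t_j\eta-w_0-t_ja$ is a convex combination of $-w_0$ and $T\eta-w_1$. Hence $G$ is at most $\gamma$ there, and (7) yields $\langle y_j,v_j\rangle\le\gamma$. Since $y_j=y_{j-1}+\tau_j(v_j-a)$, we get

$$\|y_j\|^2\le\|y_j\|\big(\|y_{j-1}\|+\tau_j\|a\|\big)+\tau_j\gamma . \tag{15}$$

We now use a discrete Gronwall argument of the type in [1, Lem. A.5]. With $r_j=(\|w_0\|^2+2\gamma t_j)^{1/2}$, we claim that
$$\|y_j\|\le r_j+t_j\|a\| .$$
This is true for $j=0$. If it held for $j-1$ and failed for $j$, then (15) would give the contradiction
$$\tau_j\gamma\ge\|y_j\|\big(\|y_j\|-r_{j-1}-t_j\|a\|\big)>r_j(r_j-r_{j-1})\ge\tfrac12(r_j^2-r_{j-1}^2)=\tau_j\gamma .$$

Let $Y=V_n-\lambda w_1=y_n+(1-\lambda)w_0$. The claim and $\|w_0\|\le r_n$ show that
$$\|Y\|\le Q:=2r_n+\lambda\|w_1\| .$$
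Furthermore, $r_n^2+\lambda^2\|w_1\|^2\le r_n^2+\lambda\|w_1\|^2=2tM$. By the Cauchy-Schwarz inequality,
$$Q^2\le10\,tM\qquad\text{and}\qquad\|V_n\|^2\le4(r_n+\lambda\|w_1\|)^2\le16\,tM .$$

*Step 2: testing at the later time.* Write $v=v_n$. We use (7) with $p=T\eta-w_1$, drop $d_n\ge0$, and multiply by $t/(T-t)=\beta-1$. As $(\beta-1)(1-\lambda)=\lambda$, the result is
$$t\langle\eta,v\rangle\le(\beta-1)\gamma_1+\langle\lambda w_1-(\beta-1)Y,v\rangle .$$
Recall that $d_n+f_n=t\langle\eta,v\rangle-\langle Y+\lambda w_1,v\rangle$ by (7), and that $d_n+\frac t2\|v\|^2\le B+t\langle\eta,v\rangle$ by (12). Therefore

$$\max\Big(d_n+f_n,\ d_n+\frac t2\|v\|^2\Big)\le\beta M+\beta Q\|v\|\le\frac t4\|v\|^2+11\beta^2M . \tag{16}$$

It follows that $\frac t4\|v\|^2\le11\beta^2M$, so the maximum in (16) is at most $22\beta^2M$.

If $f_n\ge0$, then $\Delta_n\le44\beta^2M$. If $f_n<0$, then (6) gives $|f_n|\le B+\frac t2\|v\|^2$, and $\Delta_n\le45\beta^2M$. □

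## 5. Convergence Analysis

We can now prove the main theorem. The two runs in it need have nothing in common except the data.

**Theorem 5.1.** *Let $\{g_k\}\subset H$ be arbitrary, and let $(x_k,q_k,s_k)$ and $(z_k,\pi_k,T_k)$ be outputs for $g_k$ such that*

$$s_k\to\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{s_k}{T_k}<1. \tag{17}$$

*If the sequence $(z_k,\pi_k,T_k)$ has one of the properties (P1), (P2), (P3), then $(x_k,q_k,s_k)$ has the same property. Moreover,*

$$\boxed{\Delta(x_k,q_k,s_k;z_k)\to0.} \tag{18}$$

*Proof.* We apply Section 4 to both runs with the reference point $z=z_k$, and put $\eta_k=g_k-Kz_k$. In all three cases $\{z_k\}$ has (P1). Hence Lemma 3.2 gives, for large $k$,
$$B(T_k,z_k)\le B_k:=B(s_k,z_k)\to0 .$$

The run that produces $z_k$ ends at the reference point, so its final value of $m_n$ is zero. By (13),
$$E(T_k,z_k)\le4B_k\qquad\text{and}\qquad\|T_k\eta_k-\pi_k\|^2\le8T_kB_k .$$
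Therefore Proposition 4.4 applies to the other run with $M\le5B_k$, and $\beta$ is bounded by (17). This proves (18), and also
$$\|s_k\eta_k-q_k\|^2\le80s_kB_k .$$
By (18), property (P1) and both residual rates pass from $z_k$ to $x_k$.

It remains to treat the Bregman distance when $(z_k,\pi_k,T_k)$ has (P2). We have
$$D_J^{K^*q_k}(u^\dagger,x_k)=D_J^{K^*q_k}(z_k,x_k)+J(u^\dagger)-J(z_k)+\langle q_k,Kz_k-g\rangle ,$$
and only the last term needs attention. The two bounds on the multipliers show that
$$\big\|q_k-(s_k/T_k)\pi_k\big\|=o(T_k^{1/2}),$$
while $\|Kz_k-g\|=\mathcal O(T_k^{-1/2})$. Finally,
$$\langle\pi_k,Kz_k-g\rangle=D_J^{K^*\pi_k}(u^\dagger,z_k)+J(z_k)-J(u^\dagger)\to0 .$$
Thus $\langle q_k,Kz_k-g\rangle\to0$. □

**Corollary 5.2.** *Let $\{g_k\}\subset H$ and $T_k\to\infty$, and let (P) be one of (P1), (P2), (P3). The following statements about outputs for $g_k$ are equivalent:*

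(i) *Every sequence of outputs whose times satisfy (17) has (P).*

(ii) *For every $\lambda\in(0,1)$, every sequence of Tikhonov outputs with times $\lambda T_k$ has (P).*

(iii) *For every $\lambda\in(0,1)$, some sequence of outputs with $\liminf s_k/T_k\ge\lambda$ has (P).*

*Proof.* The implications (i)⇒(ii)⇒(iii) are immediate. Theorem 5.1 gives (iii)⇒(i). □

Since the theorem holds for each data sequence, it covers a posteriori rules as well as a priori rules. The margin in (17) cannot be dropped.

**Example 5.3.** Let $X=H=\ell^2$ with unit vectors $\mathbf e_j$, and let
$$J=\|\cdot\|_{\ell^1},\qquad K\mathbf e_j=j^{-2}\mathbf e_j,\qquad g=0,\qquad g_k=\mathbf e_k/k .$$
With $\tau_n\equiv1$, the optimality conditions give $u_n=0=u^\dagger$ for $n\le k^3$ and $u_n=k\mathbf e_k$ for $n>k^3$. So the reconstruction is exact at $s_k=k^3$, although $\delta_k^2s_k=k$.

At time $k^3+1$ the iterates are unbounded. However, the Tikhonov outputs at the same time have $z_k=k(k^3+1)^{-1}\mathbf e_k$ and satisfy (P3). Hence Theorem 5.1 is false for $s_k=T_k$. For general $J$, no condition on the data and the stopping times alone can be both necessary and sufficient without a margin.

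We turn to explicit conditions on the noise. The first holds for every $J$.

**Theorem 5.4.** *Let $(x_k,q_k,s_k)$ be outputs for $g_k$ with $s_k\to\infty$. Assume that*

$$g_k=Kz_k+e_k+e_k',\qquad s_k\|e_k\|^2\to0,\qquad s_k\|K^*e_k'\|\to0, \tag{19}$$

*where $\{z_k\}\subset D(J)$ has (P1). Then $\Delta(x_k,q_k,s_k;z_k)\to0$, and the outputs have (P1). If $z_k=u^\dagger$, they have (P3).*

*Proof.* By Proposition 4.4 and Lemma 3.2, it suffices to show that $E(2s_k,z_k)\to0$.

For $u\in D(J)$ write $v=K(u-z_k)$ and $f=J(u)-J(z_k)$. As $z_k$ and $J(z_k)$ are bounded, Lemma 3.1(i) gives
$$c_0\|u-z_k\|\le f+2\|v\|^2+C$$
with $C\ge0$ independent of $k$ and $u$. Put $\mu_k=2s_k\|K^*e_k'\|/c_0$, so that $\mu_k\to0$. Then
$$\begin{aligned}\mathcal T_{2s_k}(z_k)-\mathcal T_{2s_k}(u)&=2s_k\langle e_k+e_k',v\rangle-s_k\|v\|^2-f\\&\le2s_k\|e_k\|^2+\mu_kC-(1-\mu_k)f-\Big(\frac{s_k}2-2\mu_k\Big)\|v\|^2 .\end{aligned}$$
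If $\mu_k\le1$ and $s_k\ge8$, the last two terms together are at most $(1-\mu_k)B(s_k/2,z_k)$. This tends to zero by Lemma 3.2. □

The choice $z_k=u^\dagger$, $e'_k=0$ recovers [7, Thm. 5.3], with $o$ in place of $\mathcal O$ in the residual rate. If $K$ is compact and the data converge only weakly, one can take $z_k=u^\dagger$, $e_k=0$ and sufficiently slowly growing $s_k$.

For differentiable penalties in Hilbert spaces, there is an exact criterion that does not involve $J$.

**Theorem 5.5.** *Let $X$ be a Hilbert space, let $(x_k,q_k,s_k)$ be outputs for $g_k$ with $s_k\to\infty$, and set*

$$h_k=(K^*K+s_k^{-1})^{-1}K^*(g_k-g). \tag{20}$$

(i) *If $J$ is continuous at $u^\dagger$ and $h_k\to0$, then $Kx_k\to g$, $J(x_k)\to J(u^\dagger)$ and $D_J^{K^*q_k}(u^\dagger,x_k)\to0$.*

(ii) *If $J$ is Fréchet differentiable at $u^\dagger$ and $x_k\to u^\dagger$, then $h_k\to0$.*

*In particular, if $J$ is Fréchet differentiable at $u^\dagger$ and $u^\dagger$ is stable, then*
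$$\boxed{x_k\to u^\dagger\quad\Longleftrightarrow\quad h_k\to0 .}$$

*Proof.* Write $\xi_k=K^*q_k$.

(i) Let $z_k=u^\dagger+h_k$. Then $J(z_k)\to J(u^\dagger)$ and $s_kK^*(g_k-Kz_k)=h_k\to0$. Theorem 5.4 with $e_k=0$ gives $\Delta(x_k,q_k,s_k;z_k)\to0$, and the first two assertions follow.

For all $u\in X$,
$$\langle\xi_k,u-z_k\rangle\le J(u)-J(z_k)+D_J^{\xi_k}(z_k,x_k).$$
Since $J$ is bounded on a ball around $u^\dagger$, the sequence $\{\xi_k\}$ is bounded. Hence
$$D_J^{\xi_k}(u^\dagger,x_k)=D_J^{\xi_k}(z_k,x_k)+J(u^\dagger)-J(z_k)+\langle\xi_k,h_k\rangle\to0 .$$

(ii) Let $\xi^\dagger=J'(u^\dagger)$ and $\varepsilon>0$. Choose $r>0$ such that $D_J^{\xi^\dagger}(u,u^\dagger)\le2\varepsilon r$ whenever $\|u-u^\dagger\|\le2r$. For large $k$ and $\|y\|=r$,
$$\langle\xi_k-\xi^\dagger,y\rangle\le D_J^{\xi^\dagger}(x_k+y,u^\dagger)-D_J^{\xi^\dagger}(x_k,u^\dagger)\le2\varepsilon r .$$
Thus $\xi_k\to\xi^\dagger$, and in particular $\xi^\dagger\perp\ker K$.

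The sequence $\{x_k\}$ has (P1). Estimate (13) with $z=x_k$ and Lemma 3.2 show that $W_k=s_k(g_k-Kx_k)-q_k$ satisfies $\|W_k\|=o(s_k^{1/2})$. With $A_k=(I+s_kK^*K)^{-1}$,
$$h_k=s_kA_kK^*K(x_k-u^\dagger)+A_kK^*W_k+A_k(\xi_k-\xi^\dagger)+A_k\xi^\dagger .$$
By the spectral theorem,
$$\|s_kA_kK^*K\|\le1,\qquad\|A_kK^*\|\le\tfrac12s_k^{-1/2},\qquad\|A_k\|\le1,\qquad A_k\xi^\dagger\to0 .$$
Therefore $h_k\to0$. □

**Remark 5.6.** One always has $\|h_k\|\le\frac12\delta_ks_k^{1/2}$, so (4) implies $h_k\to0$. The solution is stable if $J+\|K\cdot\|^2$ is strongly convex, as one sees by applying Lemma 3.2(i) to the midpoints $(y_k+u^\dagger)/2$.

For instance, the equivalence holds for $J(u)=\int_\Omega\psi(u)$ on $L^2(\Omega)$ with $|\Omega|<\infty$ and $0<c\le\psi''\le C$. It also holds for the Tikhonov-Morozov method, where $J(u)=\frac12\|Lu\|^2$ with a closed operator $L$ and $X=D(L)$ carries the graph inner product.

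## 6. Convergence Rates and the Discrepancy Principle

In this section the reference point is $u^\dagger$. We write $B(t)=B(t,u^\dagger)$ and omit $u^\dagger$ from $\Delta$. By Lemma 3.2, $B(t)\to0$ as $t\to\infty$. The next theorem shows that $\delta^2$ in (4) can be replaced by the amount by which the squared residual has fallen below $\delta^2$.

**Theorem 6.1.** *Let $(z,\pi,T)$ be an output for $g^\delta$ with last step size $\tau$, and let*
$$R=\frac T2\big(\delta^2-\|Kz-g^\delta\|^2\big).$$

(i) $-B(T)\le R\le4\Delta(z,\pi,T)+3B(T)$.

(ii) *If $(x,q,s)$ is any output for $g^\delta$ with $s\le\lambda T$ and $\lambda<1$, then*
$$\Delta(x,q,s)\le225(1-\lambda)^{-2}\big(B(s)+R^+\big).$$

(iii) *For the output itself,*

$$\boxed{\Delta(z,\pi,T)\le\Big(101+24\log\frac T\tau\Big)\big(B(T)+R^+\big).} \tag{21}$$

*Proof.* Let $(z,\pi,T)=(u_n,p_n,t_n)$. We use the notation of Corollary 4.3 for the reference point $u^\dagger$, so that $t=T$, $R=tm_n$ and $P=B+R^+$. By (7),

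$$R=d_n+f_n+\langle V_n,v_n\rangle-\frac t2\|v_n\|^2 . \tag{22}$$

(i) The lower bound is contained in (12). Young's inequality and (12) give
$$\langle V_n,v_n\rangle\le\frac{\|V_n-w_0\|^2}{4t}+\frac{\|w_0\|^2}{2t}+\frac{3t}2\|v_n\|^2\le\frac R2+\frac{3B}2+\frac{3t}2\|v_n\|^2 .$$
Inserting this in (22) proves the upper bound.

(ii) By (13), $E(T,u^\dagger)\le4(B(s)+R^+)$. Now apply Proposition 4.4.

(iii) We use averages over final segments of the run, a device of Shamir and Zhang [16]. Let $L_j=t-t_{j-1}$ and
$$\bar v_j=\frac1{L_j}\sum_{i=j}^n\tau_iv_i,\qquad\bar m_j=\frac1{L_j}\sum_{i=j}^n\tau_im_i .$$
For $j<n$ we have $\bar v_{j+1}-\bar v_j=\frac{\tau_j}{L_j}(\bar v_{j+1}-v_j)$, and likewise for $\bar m_j$. By (9) and Jensen's inequality, $\|\bar v_{j+1}-v_j\|^2\le2(\bar m_{j+1}-m_j)$. Hence
$$\|\bar v_{j+1}-\bar v_j\|^2\le2\frac{\tau_j}{L_j}(\bar m_{j+1}-\bar m_j).$$

Let $l$ be the first index with $t_l\ge t/2$, and let $\omega=\log(T/\tau)$. Since $\tau_j/L_j\le\log(L_j/L_{j+1})$, summation and the Cauchy-Schwarz inequality yield
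$$\|v_n-\bar v_l\|^2\le2\omega(m_n-\bar m_l)\le2\omega(m_n-m_l).$$
By (12), $m_l\ge-4B/t$, so that $t\|v_n-\bar v_l\|^2\le8\omega P$.

Corollary 4.3 also gives $\|V_n-V_{l-1}\|^2\le8tP$. As $L_l>t/2$, we get $t\|\bar v_l\|^2\le32P$. Altogether,
$$t\|v_n\|^2\le(64+16\omega)P .$$

If $f_n\ge0$, then (22) and (13) give $\Delta_n\le5P+\frac32t\|v_n\|^2$. If $f_n<0$, then (6) and (12) give $\Delta_n\le2P+t\|v_n\|^2$. In both cases (21) follows. □

**Corollary 6.2.** *Let $(z_k,\pi_k,T_k)$ be outputs for $g_k$ with $T_k\to\infty$, with last step sizes $\tau^{(k)}$, and with $R_k$ as in Theorem 6.1. Let $(x_k,q_k,s_k)$ be any outputs for $g_k$ that satisfy (17).*

(i) *If $(z_k,\pi_k,T_k)$ has (P3), then $R_k\to0$. Conversely, if $R_k^+\to0$, then $(x_k,q_k,s_k)$ has (P3). If, in addition,*

$$\big(B(T_k)+R_k^+\big)\log\big(T_k/\tau^{(k)}\big)\to0, \tag{23}$$

*then $(z_k,\pi_k,T_k)$ has (P3) too.*

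(ii) *Assume the source condition $K^*p^\dagger\in\partial J(u^\dagger)$. If $\Delta(z_k,\pi_k,T_k)=\mathcal O(T_k^{-1})$, then $R_k=\mathcal O(T_k^{-1})$. Conversely, if $R_k^+=\mathcal O(T_k^{-1})$, then*
$$\Delta(x_k,q_k,s_k)+\|Kx_k-g\|+D_J^{K^*p^\dagger}(x_k,u^\dagger)=\mathcal O(s_k^{-1}).$$

*Proof.* Item (i) follows from Theorem 6.1 and $B(t)\to0$. For (ii), note that $G(p^\dagger)=0$, so $B(t)\le\|p^\dagger\|^2/(2t)$ by (8). Now use Theorem 6.1 and
$$D_J^{K^*p^\dagger}(x_k,u^\dagger)\le|J(x_k)-J(u^\dagger)|+\|p^\dagger\|\,\|Kx_k-g\| .\qquad\square$$

Item (ii) contains the primal rates of [7, Thm. 6.3], where $\delta_ks_k=\mathcal O(1)$ is assumed: take Tikhonov outputs with $T_k=2s_k$.

Now consider Morozov's rule with $\rho=1$. Let $z_k$ be the last iterate whose residual is at least $\delta_k$, assuming that it exists and that $T_k\to\infty$. Then $R_k\le0$. Thus stopping at times that tend to infinity and are at most $\lambda T_k$, with $\lambda<1$, always gives (P3).

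The iterate $z_k$ itself converges if $B(T_k)\log(T_k/\tau^{(k)})\to0$. This holds for geometrically growing step sizes. It also holds if the step sizes are bounded away from zero and
$$J(u^\dagger)-J(u)\le C\|Ku-g\|^\nu\qquad\text{for all }u\in X$$
with some $\nu\in(0,1]$, because then $B(t)=\mathcal O(t^{-\nu/(2-\nu)})$.

It is known that the Bregman distance to $u^\dagger$ decreases as long as the residual is at least $\delta$ [12]. Nevertheless, convergence can fail if the left-hand side of (23) is merely bounded.

**Theorem 6.3.** *There are a Hilbert space $X=H$, an injective operator $K$, a functional $J$ and data $g$ satisfying Assumption 2.1, and a sequence $g_k\to g$, with the following properties. For $\tau_n\equiv1$ and data $g_k$, there is a last index $n_k$ with $\|Ku_{n_k}-g_k\|\ge\delta_k$. It satisfies*
$$n_k\to\infty,\qquad B(n_k)\log n_k=\mathcal O(1),\qquad\|u_{n_k}-u^\dagger\|\ge\tfrac12 .$$
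*Moreover, $\liminf_kJ(u_n)\ge J(u^\dagger)+\frac1{16}$ both for $n=n_k$ and for $n=n_k+1$.*

*Proof.* *Step 1: a run in the plane whose residual turns while its length hardly changes.* For an integer $N\ge16$ and $0\le l\le N$, let
$$a_l=\Big(\sqrt{1-\tfrac{3l}{N^2}-\tfrac{l^2}{4N^2}},\ \tfrac l{2N}\Big)\in\mathbb R^2 .$$
The radicands are at least $9/16$, and consecutive ones differ by at most $1/N$. Hence
$$\|a_l\|^2=1-\frac{3l}{N^2},\qquad\|a_l-a_j\|\le\frac{|l-j|}N,\qquad\|a_0-a_N\|\ge\frac12 .$$

Divide $[0,2^{N+1}-1]$ into consecutive intervals $I_0,\dots,I_N$, where $I_l$ has length $2^{N-l}$. Define a polygonal path by $c(0)=0$ and $c'=a_l$ on $I_l$, and put
$$\varphi(\theta)=-\int_0^\theta\|c'\|^2 .$$
Let $\phi_j$ be the affine function on $\mathbb R^2$ with gradient $-a_j$ such that $\phi_j\circ c=\varphi$ on $I_j$.

We claim that $\chi=\varphi-\phi_j\circ c$ is non-negative. On $I_l$,
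$$2\chi'=2\langle a_j-a_l,a_l\rangle=\|a_j\|^2-\|a_l\|^2-\|a_j-a_l\|^2 .$$
This is non-positive for $l<j$, which proves the claim to the left of $I_j$. For $l=j+i$ with $i\ge1$, it is at least $i(3-i)/N^2$. Since
$$\sum_{i=1}^r2^{-i}i(3-i)=2^{-r}r(r+1)\ge0,$$
the function $\chi$ is non-negative at the right end of each later interval. As $\chi$ is affine on each interval, the claim follows.

Let $\Gamma=\langle a_0,\cdot\rangle+\max_l\phi_l$ and $F=\Gamma^*$. Since $\phi_0=-\langle a_0,\cdot\rangle$, we have $\Gamma\ge0$. By the claim, $\Gamma$ vanishes at $0$ and at $2^Na_0$. Thus $F\ge0$ and $F(0)=0$. The domain of $F$ is the convex hull of the points $a_0-a_l$, on which $\|a_0-x\|\le1$. For $x$ in this domain,

$$2^{-N}F(x)\ge\langle a_0,x\rangle=\tfrac12\big(\|x\|^2+1-\|a_0-x\|^2\big)\ge\tfrac12\|x\|^2 . \tag{24}$$

If $[n-1,n]\subset I_l$, the claim shows that $a_0-a_l\in\partial\Gamma(c(n))$, that is, $c(n)\in\partial F(a_0-a_l)$. Therefore the ALM with penalty $F$, the identity operator, data $a_0$ and unit steps has
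$$u_n=a_0-a_l,\qquad p_n=c(n).$$

At $n=2^{N+1}-1$ the iterate is $a_0-a_N$. Its squared residual is $1-3/N$, and $2^{-N}F(a_0-a_N)\ge1/8$ by (24).

Let $x$ be the next iterate, and let $\kappa=1-\|a_0-x\|^2$. By (9), $\|x-(a_0-a_N)\|^2\le\kappa$. Hence $\frac14\le2\|x\|^2+2\kappa$, and (24) gives $2^{-N}F(x)\ge1/16$.

*Step 2: one fixed problem.* For $k\ge4$ let
$$N_k=2^k,\qquad n_k=2^{N_k+1}-1,\qquad\varepsilon_k^2=2^{-N_k},$$
and let $F_k$ be the function of Step 1 for $N=N_k$. The space $X=H$ consists of pairs $(x,y)$, where $x=(x^{(k)})_{k\ge4}$ is a square summable sequence in $\mathbb R^2$ and $y\in\ell^2$. Define
$$K(x,y)=\big((\varepsilon_kx^{(k)})_k,\ y\big),\qquad J(x,y)=\sum_k\varepsilon_k^2F_k(x^{(k)})+\|y\|_{\ell^1}.$$
The functional $J$ is proper, convex and lower semi-continuous. It is coercive by (24).

Let $y^\dagger$ have, for each $k$, exactly $\nu_k$ entries equal to $1/n_k$ and no other entries, where the integers $\nu_k$ satisfy
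$$4\varepsilon_k^2/N_k\le\nu_k/n_k^2\le5\varepsilon_k^2/N_k .$$
Such integers exist because $\varepsilon_k^2n_k^2\ge N_k$. Then $\nu_k/n_k\le10/N_k$, so $y^\dagger\in\ell^1$. Set $g=u^\dagger=(0,y^\dagger)$. We obtain $g_k$ by adding $\varepsilon_ka_0$ to the $k$-th planar block of $g$, so that $\delta_k=\varepsilon_k$.

The iteration decouples. The $k$-th planar block reproduces the primal iterates of Step 1, with residuals multiplied by $\varepsilon_k$. The other planar blocks stay zero. An entry of $y^\dagger$ equal to $1/n_i$ is reconstructed as zero for $n\le n_i$ and exactly for $n>n_i$. Consequently,
$$\|Ku_{n_k}-g_k\|^2\ge\varepsilon_k^2\Big(1-\frac3{N_k}+\frac4{N_k}\Big)>\delta_k^2,$$
$$\|Ku_{n_k+1}-g_k\|^2\le\varepsilon_k^2\Big(1-\frac3{N_k}\Big)+\sum_{i>k}\frac{5\varepsilon_i^2}{N_i}<\delta_k^2 .$$
As the residuals are non-increasing, $n_k$ is the last index with residual at least $\delta_k$.

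By Step 1, $\|u_{n_k}-u^\dagger\|\ge\frac12$. For $n\in\{n_k,n_k+1\}$,
$$J(u_n)\ge\frac1{16}+\sum_{i<k}\frac{\nu_i}{n_i},$$
and the sum tends to $J(u^\dagger)$.

Finally, the planar blocks do not contribute to $B(t)$, and an entry $b>0$ of $y^\dagger$ contributes at most $\min(b,1/(2t))$. Therefore
$$B(n_k)\le\sum_{i\ge k}\frac{10}{N_i}+\frac{n_{k-1}}{n_k}\sum_{i<k}\frac5{N_i}=\mathcal O(1/N_k).$$
Since $\log n_k\le N_k+1$, the proof is complete. □

In particular, the logarithm in (21) cannot be replaced by a function of smaller order.

## 7. Conclusion

Under Assumption 2.1, and for stopping times that tend to infinity, the convergence of the ALM depends on the step sizes only through their sum, up to an arbitrarily small relative change of that sum. In this sense the convergent stopping rules are the convergent parameter choices of Tikhonov regularization. For non-smooth penalties the margin is unavoidable. In Hilbert spaces, for stable solutions at which $J$ is Fréchet differentiable, norm convergence is equivalent to the linear condition $h_k\to0$.

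For the discrepancy principle with constant one, going back by a fixed fraction of the elapsed time always gives convergence. Going back by a single step does so under the condition (23), whose logarithmic factor is sharp. We have not attempted to optimize the numerical constants, and our arguments rely on the Hilbert structure of the data space.
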